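# A Direct-Sum Theorem for Max-Structured Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite sums and functions of the form $\max_y f(x,y)$ are two main targets of generic acceleration. We study their common generalization: a strongly convex sum of $n$ max-structured terms. Each term has its own strongly concave dual variable, its own smoothness constants, and an arbitrary nonlinear coupling. We prove that sharing the primal variable costs only a universal constant factor. At high accuracy, one randomized method queries every term only as often as would be necessary if that term were alone.

We also determine which query counts are jointly achievable for the $2n$ partial gradients, with matching lower bounds against randomized algorithms. The answer contains a tradeoff: the *product* of a term's primal and dual query counts is bounded below. For an average of $n$ terms that are $L$-smooth, with primal regularization $\gamma$ and dual regularization $\mu\le L$, the optimal complexity is $\Theta\big((n\sqrt{L/\mu}+\sqrt n\,L/\sqrt{\mu\gamma})\log\frac1\epsilon\big)$.

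## 1 Introduction

Many fast optimization methods regularize the objective, solve the easier problem approximately, and add momentum. The general form of this reduction is APPA/Catalyst [8, 16]. Carmon, Jambulapati, Jin and Sidford [5] showed that constant relative accuracy suffices in its subproblems. Their method, RECAPP, removes the bias of the approximate solutions and charges the remaining error to a Bregman divergence. They apply it separately to finite sums and to max-structured functions, and suggest variance reduction for min-max problems as a further direction.

Many objectives have both structures. In adversarial training with a quadratic penalty [19], for example, every sample has its own adversary. We consider the convex–concave problem

$$
\min_{x\in\mathcal X}\ F(x):=\frac12\|x\|^2+\sum_{i=1}^nF_i(x),\qquad F_i(x):=\max_{y\in\mathcal Y_i}\Big\{f_i(x,y)-\frac12\|y\|^2\Big\}.\tag{1}
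$$

The function $f_i$ has smoothness $X_i$ in $x$, smoothness $Y_i$ in $y$, and coupling constant $B_i$. Unit regularization is a choice of scale.

Does solving (1) cost more than solving the $n$ problems that keep one term each? For smooth terms without dual variables it does not, which is one way to state the optimal variance-reduced rates [1, 10, 15].

Nonlinear couplings present two obstacles. First, the optimal methods for one term [18, 20] nest proximal loops whose regularization is tuned to that term, and different terms call for different tunings. Second, these loops reduce to weakly coupled problems, but $n$ weakly coupled terms add up to a coupling that can be $\sqrt n$ times stronger.

We show that the sum is nevertheless no harder than its parts. Call $(p,q)$ a **budget** for a term with constants $(X,Y,B)$ if

$$
p\ge1+\sqrt X+B,\qquad q\ge1+\sqrt Y+B,\qquad pq\ge B\sqrt{XY}.\tag{2}
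$$

Choose any budget $(p_i,q_i)$ for each term. For inverse-polynomially small $\epsilon$, our method makes $O(p_i\log\frac1\epsilon)$ queries to $\nabla_xf_i$ and $O(q_i\log\frac1\epsilon)$ queries to $\nabla_yf_i$, for all $i$ at once (Theorem 2). The hidden constants do not depend on $n$.

Conversely, apart from very well-conditioned terms, every randomized algorithm obeys all three inequalities up to constants (Theorem 3). To our knowledge the product inequality is new even for $n=1$. The optimal total number of queries is therefore $\Theta(\sum_iK_i\log\frac1\epsilon)$, where

$$
K_i:=1+\sqrt{X_i}+\sqrt{Y_i}+B_i+\sqrt{B_i}\,(X_iY_i)^{1/4}.
$$

| Method | Queries, divided by $\log(1/\epsilon)$ | Ref. |
|---|---|---|
| Optimal full-batch method | $n\sqrt{\kappa_y}+n\mathcal K$ | [18] |
| Accelerated variance reduction with accurate inner maximization | $\widetilde O\big(n\sqrt{\kappa_y}+\sqrt{n\kappa_y}\,(\sqrt{\kappa_x}+\kappa_{xy})\big)$ | from [1] |
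| Our method | $n\sqrt{\kappa_y}+\sqrt n\,\mathcal K$ | Cor. 1 |
| Lower bound | $n\sqrt{\kappa_y}+\sqrt n\,\mathcal K$ | Thm. 3 |

**Table 1. The case of equal constants.** The objective and condition numbers are those of Corollary 1, and $\mathcal K=\sqrt{\kappa_x}+\kappa_{xy}+\sqrt{\kappa_{xy}}(\kappa_x\kappa_y)^{1/4}$. For $(\kappa_x,\kappa_y,\kappa_{xy})=(n^2,n,\sqrt n)$, the first two rows give $n^2$ and the last two give $n^{3/2}$.

**Technical overview.** The argument has four parts.

First, we give an error criterion that is preserved under addition. Each term is handled by a *module*, which reads the shared iterate and returns a gradient-like vector. A module pays for its variance from its own potential and uses none of the strong convexity in $x$. Any number of modules can therefore run together.

Second, we place Catalyst acceleration of $y$ inside the module, so each term chooses its own regularization. The resulting subproblems are never solved in $x$. Their centers move at random times, and an additional potential term accounts for the unfinished work.

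Third, the module usually evaluates $\nabla_xf$ at an outdated dual point and only occasionally computes a correction. The correction is exactly unbiased, and its variance is bounded by a Bregman divergence. These are the two ideas behind RECAPP. There they remove a logarithm. Here they let the primal and dual gradients be queried at polynomially different frequencies.

Fourth, for the lower bound we discretize one nonlinear chain at two resolutions, one for $x$ and one for $y$. Varying the resolutions yields the product inequality.

## 2 Additional Related Work

**Finite-sum problems.** Our outer loop is a SAGA-type update [7]. For smooth terms it closely resembles random gradient extrapolation [15] and recovers the nonuniform rate of Jin, Sidford and Tian [10]. That paper also treats minimax finite sums, with linear dependence on the diagonal smoothness of the coupling. Zhang and Xiao [23] handle private dual variables when the coupling is bilinear and dual proximal maps are available. Our snapshots use the negative momentum of Katyusha [1], with random refreshes as in [12]. Randomization is necessary for the direct-sum property even for smooth terms [21].

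**Max-structured problems.** Zhang, Hong and Zhang [22] proved the lower bound $\sqrt X+\sqrt Y+B$ for one term. Wang and Li [20] obtained the upper bound $K$, after rescaling and up to logarithms. Kovalev and Gasnikov [11] and RECAPP removed the extra logarithms for a single smoothness constant. The quantity $G$ in our potential is the partial conjugate used in [11].

The closest work is by Podlipnova et al. [18]. They prove that $\Theta(K\log\frac1\epsilon)$ is the complexity for one nonlinear coupling whose two partial gradients are counted together. Their method is deterministic, and it separately counts the gradients of one smooth term in each variable. Their lower bound links distant coordinates by a function whose derivatives in the distant variables vanish when those variables are zero. We take this idea from them and give a self-contained construction.

**Separate oracle counts.** Gradient sliding [13] bounds the calls to different oracles separately. For bilinear coupling, the individual lower bounds can all be attained together [4], so the product constraint in (2) is a nonlinear effect. See [18, §1.2] for further recent work that prices partial gradients separately.

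**Multilevel Monte Carlo.** We use the debiasing estimator of [3], which was applied to proximal points in [2] and to linearly convergent solvers in [5].

**Paper organization.** Section 3 fixes the model and Section 4 gives the framework. Section 5 constructs the modules, Section 6 states the lower bounds, and Section 7 discusses limitations. Complete proofs are in the appendices.

## 3 Preliminaries

**General notation.** Norms are Euclidean, and $\mathcal X,\mathcal Y_i$ are nonempty closed convex sets. We write $V^\Phi_x(x')=\Phi(x')-\Phi(x)-\langle\nabla\Phi(x),x'-x\rangle$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Smoothness, convexity and concavity.** A differentiable function $f$, defined on the whole space, *has constants* $(X,Y,B)$ if it is convex in $x$, concave in $y$, and

$$
\begin{aligned}
\|\nabla_xf(x,y)-\nabla_xf(x',y')\|&\le X\|x-x'\|+B\|y-y'\|,\\
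\|\nabla_yf(x,y)-\nabla_yf(x',y')\|&\le B\|x-x'\|+Y\|y-y'\|.
\end{aligned}
$$

Each $F_i$ is then convex and $(X_i+B_i^2)$-smooth. Let $x^\star$ solve (1), let $y_i^\star$ be the maximizers at $x^\star$, and put $z_i^\star=\nabla F_i(x^\star)$. Given feasible starting points $x^0,y_i^0$, define

$$
R^2=\|x^0-x^\star\|^2+\sum_i\|y_i^0-y_i^\star\|^2,\qquad \Lambda=2+\sum_i(1+X_i+Y_i+B_i^2).
$$

**Oracle model.** A query returns either $\nabla_xf_i$ or $\nabla_yf_i$ at a point of $\mathcal X\times\mathcal Y_i$. Algorithms know the constants and the sets, and they output a point of $\mathcal X$. They may be randomized and adaptive. We make no linear-span assumption.

## 4 Framework

### 4.1 Methods and Key Definitions

**Definition 1 (Module).** A *module of rate* $r\ge1$ for $F_i$ maintains a state, which determines a stored vector $u$. On input $v\in\mathcal X$ it returns a random vector $\tilde u$ and updates its state. We require a function $S\ge0$ of the state such that, for every state and input, its new value $S^+$ satisfies

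$$
r(\mathbb ES^+-S)\le-S+\langle\mathbb E\tilde u-z_i^\star,\,v-x^\star\rangle-\frac1{2r}\mathbb E\|\tilde u-u\|^2.\tag{3}
$$

The potential $S$ may depend on $x^\star$, since it is used only in the analysis. Condition (3) is a dissipation inequality; see [9] for this viewpoint on variance reduction.

> **Algorithm 1: Combining modules of rates $r_1,\dots,r_n$**
>
> Set $\rho=\sum_ir_i$ and $s_0=x^0$. For $t=0,\dots,T$:
>
> 1. Let $u_1,\dots,u_n$ be the stored vectors, and set $v_t=\mathsf{Proj}_{\mathcal X}\big((\rho s_t-\sum_iu_i)/(\rho+1)\big)$.
> 2. Draw $i$ with probability $r_i/\rho$, and call module $i$ on $v_t$ to obtain $\tilde u_i$.
> 3. Set $s_{t+1}=v_t-(\tilde u_i-u_i)/r_i$, with $u_i$ as in Step 1.
>
> Return $v_T$.

### 4.2 Complexity Bounds

**Theorem 1 (Modules compose).** Let $P_t=\frac12\|s_t-x^\star\|^2+\sum_iS_i$, evaluated at the start of iteration $t$. Algorithm 1 satisfies

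$$
\mathbb EF(v_T)-F(x^\star)\le\Lambda\rho\,e^{-T/(2\rho)}P_0,
$$

and it calls module $i$ an expected $(T+1)r_i/\rho$ times.

*Proof sketch.* The change in $\frac12\|s_t-x^\star\|^2$ contains one inner product and one second moment for each module. These cancel against (3). Appendix A gives the calculation. ∎

### 4.3 Smooth Terms as a Special Case

Suppose that $F_i$ is $X$-smooth and its gradient is available. Keep a point $\bar x$ and store $u=\nabla F_i(\bar x)$. On input $v$, move to $x=\bar x+(v-\bar x)/r$ and return $\tilde u=\nabla F_i(x)$. With $S=V^{F_i}_{x^\star}(\bar x)$, convexity gives

$$
rS^+-(r-1)S\le\langle\tilde u-z_i^\star,v-x^\star\rangle-(r-1)V_x^{F_i}(\bar x).
$$

Since $\|\tilde u-u\|^2\le2XV_x^{F_i}(\bar x)$, condition (3) holds with $r=1+\sqrt X$. This recovers accelerated variance reduction.

## 5 Max-structured Minimization

Fix one term, drop its index, and let $\phi(x,y)=f(x,y)-\frac12\|y\|^2$. For a parameter $a\ge3$, set

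$$
\alpha=1/a,\qquad\lambda=a^2/8,\qquad b=a+160B,\qquad r=b+17a\sqrt X.
$$

For a dual center $h$, define

$$
\Phi_h(x)=\max_{y\in\mathcal Y}\Big\{\phi(x,y)-\frac\lambda2\|y-h\|^2\Big\}.
$$

Denote the maximizer by $y_h(x)$, and let $z_h(x)=\nabla\Phi_h(x)=\nabla_xf(x,y_h(x))$.

**Lemma 1 (Unbiased best response).** There is a procedure $\mathrm{Respond}(x,h;y^{\rm in})$ returning $(y^{\rm out},\tilde y,\tilde z)$ with $y^{\rm out}\in\mathcal Y$, $\mathbb E\tilde y=y_h(x)$ and $\mathbb E\tilde z=z_h(x)$. For $d=\|y^{\rm in}-y_h(x)\|$, it satisfies

$$
\|y^{\rm out}-y_h(x)\|^2\le\frac{d^2}{256},\qquad\mathbb E\|\tilde y-y_h(x)\|^2\le\frac{d^2}{256},\qquad\mathbb E\|\tilde z-z_h(x)\|^2\le\frac{B^2d^2}{256}.
$$

It makes at most three queries to $\nabla_xf$ and an expected $O(1+\sqrt Y/a)$ queries to $\nabla_yf$.

The state of the module consists of:

- the current center $h$ and a momentum variable $w$;
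- the previous center $\bar h$ and the point $\bar x$ at which it was replaced;
- two snapshots $x_1,x_2$;
- approximations $\hat y\approx y_h(x_1)$ and $\check y\approx y_{\bar h}(\bar x)$.

> **Algorithm 2: Module for a max-structured term**
>
> Initialize $x_1=x_2=\bar x=x^0$ and $h=\bar h=w=\hat y=\check y=y^0$.
>
> Write $u(x)=a\nabla_xf(x,\hat y)-(a-1)\nabla_xf(\bar x,\check y)$. The stored vector is $u(x_2)$.
>
> On input $v$, draw $U$ uniformly from $[0,r]$ and perform these steps in order.
>
> 1. Set $x=\dfrac{16av+(b-1)x_1+(r-1)x_2}{16a+b+r-2}$, then $\tilde u\gets u(x)$ and $x_2\gets x$.
> 2. *Refresh.* If $U\le b$:
>    - $(\hat y,\cdot,\tilde z)\gets\mathrm{Respond}(x,h;\hat y)$ and $(\check y,\cdot,\tilde z')\gets\mathrm{Respond}(\bar x,\bar h;\check y)$;
>    - $\tilde u\gets\tilde u+\frac rb\big(a\tilde z-(a-1)\tilde z'-\tilde u\big)$ and $x_1\gets x$.
> 3. *Recenter.* If $U\le a$:
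>    - $(\check y,\tilde y,\cdot)\gets\mathrm{Respond}(x,h;h)$ and $(\bar x,\bar h)\gets(x,h)$;
>    - $w\gets(1-\alpha)w+\alpha\big(\tilde y+2\lambda(\tilde y-h)\big)$;
>    - $h\gets(1-\alpha)\tilde y+\alpha w$;
>    - $(\hat y,\cdot,\cdot)\gets\mathrm{Respond}(x,h;h)$.
> 4. Return $\tilde u$.

**Proposition 1 (Module guarantee).** Algorithm 2 is a module of rate $r$. If $a\le3+B$, its initial potential is at most $\Lambda^C(\|x^0-x^\star\|^2+\|y^0-y^\star\|^2)$.

*Proof sketch.* Recentering is an accelerated proximal step in $y$. It contracts the potential up to the term $\langle\mathbb E\tilde u-z^\star,x-x^\star\rangle$. Moving the snapshots replaces $x$ by $v$ in this term and releases two Bregman divergences. One pays for the variance of the frequent gradients, and the other pays for the rare corrections. See Appendix B. ∎

Choosing $a$ separately for each term gives our main upper bound.

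**Theorem 2 (All budgets are simultaneously achievable).** Let $(p_i,q_i)$ be a budget for term $i$, and let $\epsilon\in(0,1)$. Run Algorithm 1 with the modules of Algorithm 2, using $a_i=3+B_i\sqrt{Y_i}/q_i$ and $T=\lceil C\rho\log(\Lambda/\epsilon)\rceil$. Then

$$
\mathbb EF(v_T)-F(x^\star)\le\epsilon R^2.
$$

For every $i$, the expected numbers of queries to $\nabla_xf_i$ and $\nabla_yf_i$ are at most $Cp_i\log(\Lambda/\epsilon)$ and $Cq_i\log(\Lambda/\epsilon)$, respectively. In particular, $O(\sum_iK_i\log(\Lambda/\epsilon))$ queries suffice in total.

**Corollary 1 (Equal constants).** Consider the objective

$$
\frac\gamma2\|x\|^2+\frac1n\sum_{i=1}^n\max_{y\in\mathcal Y_i}\Big\{f_i(x,y)-\frac\mu2\|y\|^2\Big\},
$$

where each $f_i$ has constants $(L_x,L_y,L_{xy})$. Put $\kappa_x=L_x/\gamma$, $\kappa_y=L_y/\mu$ and $\kappa_{xy}=L_{xy}/\sqrt{\gamma\mu}$, and assume $\kappa_y\ge1$. After rescaling to the form (1), the guarantee of Theorem 2 costs

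$$
O\Big(\Big(n\sqrt{\kappa_y}+\sqrt n\big(\sqrt{\kappa_x}+\kappa_{xy}+\sqrt{\kappa_{xy}}(\kappa_x\kappa_y)^{1/4}\big)\Big)\log\frac\Lambda\epsilon\Big)
$$

queries in expectation.

*Proof.* Divide the objective by $\gamma$ and substitute $y=\sqrt{n\gamma/\mu}\,y'$. This gives (1) with $(X_i,Y_i,B_i)=(\kappa_x/n,\kappa_y,\kappa_{xy}/\sqrt n)$. ∎

## 6 Lower Bounds

**Theorem 3 (The budgets are necessary).** Fix constants $(X_i,Y_i,B_i)$ with $B_i>0$. Put $\omega=\min_iB_i/(B_i+\sqrt{Y_i})$, and let $\epsilon\le c\,\omega^4$. Suppose that a randomized algorithm achieves $\mathbb EF(x)-F(x^\star)\le\epsilon$ on every instance with these constants and $R\le1$, in every dimension.

**(a)** Suppose $\sqrt{X_i}+B_i\ge1$ and $\sqrt{Y_i}+B_i\ge1$. If its expected numbers of queries to $\nabla_xf_i$ and $\nabla_yf_i$ are always at most $p\log\frac1\epsilon$ and $q\log\frac1\epsilon$, then $(Cp,Cq)$ is a budget for term $i$.

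**(b)** Suppose $\sqrt{X_i}+\sqrt{Y_i}+B_i\ge1$ for all $i$. Then, on some instance, its expected total number of queries is at least $c\sum_iK_i\log\frac1\epsilon$.

For example, take $X=Y=D$ and $B=\sqrt D$, and ignore the factor $\log\frac1\epsilon$. Either partial gradient can be limited to $O(\sqrt D)$ queries, but the other then needs $\Omega(D)$. The balanced cost $D^{3/4}$ of [18] is one point on this curve.

*Proof sketch.* Quadratic chains give the first two inequalities in (2). For the third, view $x$ and $y$ as step functions on $[0,\infty)$ with steps of widths $1/k_x$ and $1/k_y$. A query extends the discovered interval by one step of the corresponding width. A nonlinear link between times $t$ and $t+1$ spreads the solution over a length of order $\sqrt{XY}/(k_xk_y)$. Hence $k_yp+k_xq\gtrsim\sqrt{XY}$, and we optimize over $k_x,k_y$. See Appendix C. ∎

## 7 Discussion

Theorems 2 and 3 determine, up to universal constants, the achievable query counts for (1) at high accuracy. A module for any other kind of smooth convex term can be combined with ours through Theorem 1.

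The results have some limits. Our logarithm contains $\Lambda$, so the bounds match only when $\epsilon$ is inverse-polynomially small. Problems without strong convexity or strong concavity can be regularized, but we do not remove the resulting logarithm. The lower bounds use high dimension and feasible queries. Finally, the upper bound requires each dual variable to belong to one term. We make no claim about sums that share both variables.

## A Proofs for Section 4

**Proof of Theorem 1.** Define

$$
\Delta(v)=\tfrac12\|v\|^2-\tfrac12\|x^\star\|^2+\sum_i\langle z_i^\star,v-x^\star\rangle.
$$

Optimality of $x^\star$ gives $\Delta(v)\ge\frac12\|v-x^\star\|^2$ on $\mathcal X$. Smoothness of the $F_i$ then gives $F(v)-F(x^\star)\le\Lambda\Delta(v)$.

Condition on the start of iteration $t$, and write $s=s_t$, $v=v_t$. The point $v$ minimizes the $(\rho+1)$-strongly convex function $\frac12\|x\|^2+\sum_i\langle u_i,x\rangle+\frac\rho2\|x-s\|^2$ over $\mathcal X$. Compare its values at $v$ and $x^\star$, and use $\frac12\|v-x^\star\|^2+\frac\rho2\|v-s\|^2\ge\frac14\|s-x^\star\|^2$. This yields

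$$
\tfrac\rho2\|v-x^\star\|^2-\tfrac\rho2\|s-x^\star\|^2\le-\sum_i\langle u_i-z_i^\star,v-x^\star\rangle-\Delta(v)-\tfrac14\|s-x^\star\|^2.
$$

Step 3 gives

$$
\tfrac\rho2\mathbb E\|s_{t+1}-x^\star\|^2-\tfrac\rho2\|v-x^\star\|^2=\sum_i\Big[-\langle\mathbb E\tilde u_i-u_i,v-x^\star\rangle+\tfrac1{2r_i}\mathbb E\|\tilde u_i-u_i\|^2\Big],
$$

where the $i$th summand is conditional on calling module $i$. Adding these two relations to (3) for all $i$, we obtain

$$
\rho(\mathbb EP_{t+1}-P_t)\le-\tfrac12P_t-\Delta(v_t).
$$

Thus $\mathbb EP_T\le e^{-T/(2\rho)}P_0$. Since $P_{T+1}\ge0$, we also have $\mathbb E\Delta(v_T)\le\rho\,\mathbb EP_T$. The call counts follow from the sampling probabilities. ∎

## B Proofs for Section 5

**Proof of Lemma 1.** We use the accelerated gradient method with feasible query points [14, §3.3]. On an $L$-smooth concave function, started at a feasible point at distance $d$ from a maximizer, it has error $O(Ld^2/k^2)$ after $k$ gradients.

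The function maximized by $y_h(x)$ is $(1+\lambda)$-strongly concave and $(Y+1+\lambda)$-smooth. Hence $O(1+\sqrt Y/a)$ gradients reduce the distance to $y_h(x)$ by a factor of $64$. Starting from $\mathsf{Proj}_{\mathcal Y}(y^{\rm in})$ and restarting, we obtain feasible points $y^{(j)}$ with $\|y^{(j)}-y_h(x)\|\le64^{-j}d$.

Draw $J\ge2$ with $\mathbb P(J=j)=2^{1-j}$, so that $\mathbb EJ=3$. Set

$$
y^{\rm out}=y^{(1)},\qquad\tilde y=y^{(1)}+2^{J-1}\big(y^{(J)}-y^{(J-1)}\big).
$$

Define $\tilde z$ by the same formula with $\nabla_xf(x,y^{(j)})$ in place of $y^{(j)}$. Both expectations telescope to the claimed limits. The variance of $\tilde y$ is at most

$$
\sum_{j\ge2}2^{j-1}\cdot4\cdot64^{-2(j-1)}d^2\le d^2/256.
$$

The same calculation bounds the variance of $\tilde z$, with an extra factor $B^2$. ∎

### Proof of Proposition 1

**Normalization.** Every linear combination in Algorithm 2 has weights summing to one. We may therefore translate the variables and subtract from $\phi$ an affine function of $x$, so that $x^\star=0$, $y^\star=0$, $z^\star=0$ and $\phi(0,0)=0$. Then

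$$
\phi(x,0)\ge0\ge\phi(0,y)\qquad\text{for all }x\text{ and all }y\in\mathcal Y.
$$

Note that $\lambda\ge1$, $\alpha\le\frac13$ and $\lambda\alpha^2=\frac18$.

**Basic inequalities.** Let $y=y_h(x)$ and $g=\lambda(h-y)$. Optimality of $y$ and strong concavity of $\phi$ give

$$
\phi(x,y')\le\phi(x,y)-\langle g,y'-y\rangle-\tfrac12\|y'-y\|^2\qquad(y'\in\mathcal Y).\tag{4}
$$

The map $y_h(x)$ is $(B/\lambda)$-Lipschitz in $x$ and $1$-Lipschitz in $h$. Thus $\Phi_h$ is convex and $(X+B^2/\lambda)$-smooth, and

$$
\|z_h(x)-z_h(x')\|^2\le2\Big(X+\frac{B^2}\lambda\Big)V_x^{\Phi_h}(x'),\qquad\lambda\|y_h(x)-y_h(x')\|^2\le2V_x^{\Phi_h}(x').\tag{5}
$$

The first inequality is standard for smooth convex functions. For the second, strong concavity gives

$$
\Phi_h(x')\ge\phi(x',y)-\tfrac\lambda2\|y-h\|^2+\tfrac\lambda2\|y-y_h(x')\|^2,
$$

and we bound $\phi(\cdot,y)$ below by its tangent at $x$.

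**The potential.** Let $\bar y=y_{\bar h}(\bar x)$ and $\bar z=z_{\bar h}(\bar x)$. The algorithm does not know these exact vectors. Define

$$
\begin{gathered}
\ell(x)=\phi(\bar x,\bar y)+\langle\bar z,x-\bar x\rangle,\qquad G=-\ell(0),\qquad H(x)=\Phi_h(x)-(1-\alpha)\ell(x),\\
m=h-(1-\alpha)\bar y,\qquad e=m-\alpha w,\\
Q=G+\tfrac14\|w\|^2+2\lambda\|e\|^2,\qquad W=\lambda\|\hat y-y_h(x_1)\|^2+\lambda\|\check y-\bar y\|^2,
\end{gathered}
$$

and

$$
S=Q+\tfrac1{16}\big(H(x_1)+H(x_2)\big)+W.
$$

Since $\ell\le\phi(\cdot,\bar y)$, we have $G\ge0$. Evaluating the maximum that defines $\Phi_h$ at $(1-\alpha)\bar y\in\mathcal Y$, and using concavity, gives

$$
H\ge-\tfrac\lambda2\|m\|^2\ge-\tfrac18\|w\|^2-\lambda\|e\|^2.
$$

Hence $S\ge0$.

Now fix the state and the input $v$. This fixes the point $x$ of Step 1. Write

$$
y=y_h(x),\qquad z=z_h(x),\qquad g=\lambda(h-y),\qquad\Gamma=\|g\|^2/\lambda.
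$$

By Lemma 1,

$$
\bar u:=\mathbb E\tilde u=az-(a-1)\bar z=a\nabla H(x).
$$

**Step 1: Recentering.** We show that, conditional on $U\le a$,

$$
\mathbb ES^+\le(1-\alpha)\big(Q+\tfrac18H(x)\big)+\alpha\langle\bar u,x\rangle.\tag{6}
$$

Let $D=\phi(x,y)+\langle g,y\rangle$. Taking $y'=0$ in (4) gives $D\ge\frac12\|y\|^2$. Taking $y'=\bar y$, and using $\ell(x)\le\phi(x,\bar y)$ and $y-(1-\alpha)\bar y=m-g/\lambda$, gives

$$
\phi(x,y)-(1-\alpha)\ell(x)\ge\alpha D-\langle g,m\rangle+\Gamma.\tag{7}
$$

Because $\Phi_h(x)=\phi(x,y)-\Gamma/2$, it follows that

$$
-\langle g,m\rangle\le H(x).\tag{8}
$$

After recentering, $\bar y^+=y$ and $G^+=\langle z,x\rangle-\phi(x,y)$. Also $G=\langle\bar z,x\rangle-\ell(x)$. So (7) yields

$$
G^+\le(1-\alpha)G+\alpha\langle\bar u,x\rangle-\alpha D+\langle g,m\rangle-\Gamma.\tag{9}
$$

Put $\xi=\tilde y-y$. Lemma 1 gives $\mathbb E\xi=0$ and $\lambda\mathbb E\|\xi\|^2\le\Gamma/256$. The updates read

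$$
w^+=(1-\alpha)w+\alpha(y-2g)+\alpha(1+2\lambda)\xi,\qquad e^+=(1-\alpha)\xi.
$$

Expanding the square,

$$
\tfrac14\|\mathbb Ew^+\|^2=\tfrac{1-\alpha}4\|w\|^2+\tfrac\alpha4\|y\|^2-\alpha\langle g,w\rangle+\alpha^2\|g\|^2-\tfrac{\alpha(1-\alpha)}4\|y-w\|^2-\alpha^2\langle g,y-w\rangle.
$$

The last two terms sum to at most $\frac{\alpha^3}{1-\alpha}\|g\|^2\le\alpha^2\|g\|^2=\Gamma/8$. Moreover, $\frac14\alpha^2(1+2\lambda)^2\le\lambda$. Therefore

$$
\tfrac14\mathbb E\|w^+\|^2+2\lambda\mathbb E\|e^+\|^2\le\tfrac{1-\alpha}4\|w\|^2+\tfrac\alpha2D-\alpha\langle g,w\rangle+\big(\tfrac14+\tfrac3{256}\big)\Gamma.\tag{10}
$$

Next let $g^+=\lambda(h^+-y_{h^+}(x))$ and $\Gamma^+=\|g^+\|^2/\lambda$. Apply (4) with $y'=h^+-g^+/\lambda$, and use $\langle g,g^+\rangle/\lambda\le\Gamma+\Gamma^+/4$. This gives

$$
H^+(x)=\Phi_{h^+}(x)-(1-\alpha)\phi(x,y)\le\alpha D-\langle g,m^+\rangle+\Gamma-\tfrac14\Gamma^+.
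$$

Here $\mathbb Em^+=\alpha\mathbb Ew^+=(1-\alpha)(m-e)+\alpha^2(y-2g)$, and

$$
-\alpha^2\langle g,y-2g\rangle\le\tfrac{\alpha^2}2\|y\|^2+\tfrac{5\alpha^2}2\|g\|^2\le\alpha D+\Gamma.
$$

Together with (8), these imply

$$
\mathbb EH^+(x)\le(1-\alpha)H(x)+2\alpha D+|\langle g,e\rangle|+2\Gamma-\tfrac14\mathbb E\Gamma^+.\tag{11}
$$

Finally, both calls to Respond in the recentering step start at their centers, so

$$
W^+\le(\Gamma+\Gamma^+)/256.\tag{12}
$$

Since $x_1^+=x_2^+=x$, we bound $\mathbb ES^+$ by adding (9), (10), (12) and one eighth of (11). The remaining inner products with $g$ contribute at most

$$
\tfrac98|\langle g,e\rangle|\le\tfrac9{32}\Gamma+\tfrac98\lambda\|e\|^2\le\tfrac9{32}\Gamma+(1-\alpha)\,2\lambda\|e\|^2.
$$

The total coefficients of $D$ and $\mathbb E\Gamma^+$ are $-\alpha/4$ and $\frac1{256}-\frac1{32}$. That of $\Gamma$ is $-1+\frac14+\frac14+\frac9{32}+\frac4{256}$. All three are negative, which proves (6).

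**Step 2: Moving the snapshots.** For $j=1,2$, put $V_j=V_x^{\Phi_h}(x_j)$ and

$$
\delta_j=H(x)-H(x_j)=\alpha\langle\bar u,x-x_j\rangle-V_j.
$$

By (5),

$$
Z:=\lambda\|\hat y-y\|^2+\lambda\|\check y-\bar y\|^2\le4(V_1+W).
$$

Let $S_x=Q+\frac18H(x)=S+\frac1{16}(\delta_1+\delta_2)-W$. There are three cases:

- If $U>b$, then $S^+=S+\delta_2/16$.
- If $a<U\le b$, then $S^+\le S_x+Z/256$.
- If $U\le a$, then (6) applies.

Weighting the cases by $r-b$, $b-a$ and $a$ gives

$$
r(\mathbb ES^+-S)+S\le\langle\bar u,x\rangle+\tfrac{b-1}{16}\delta_1+\tfrac{r-1}{16}\delta_2-(b-1)W+\tfrac b{256}Z.
$$

The definition of $x$ says that $(b-1)(x-x_1)+(r-1)(x-x_2)=16a(v-x)$. Using $r\ge b\ge3$ and $\frac1{24}-\frac1{64}\ge\frac1{48}$, we conclude that

$$
r(\mathbb ES^+-S)+S\le\langle\bar u,v\rangle-\tfrac1{48}\big(rV_2+b(V_1+W)\big).\tag{13}
$$

**Step 3: The second moment.** Here $u(\cdot)$ refers to the state before the call. Comparing each gradient with the one at the exact maximizer gives

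$$
\|u(x)-u(x_2)\|\le a\big(\|z-z_h(x_2)\|+2B\|\hat y-y\|+B\|y-y_h(x_2)\|\big).
$$

By (5) and $a^2=8\lambda$, the square of the right side is at most $(6a^2X+96B^2)V_2+96B^2Z$. Lemma 1 also gives

$$
\mathbb E\|a\tilde z-(a-1)\tilde z'-u(x)\|^2\le4a^2B^2Z/\lambda=32B^2Z.
$$

The correction is multiplied by $r/b$ and used with probability $b/r$. Hence

$$
\frac1{2r}\mathbb E\|\tilde u-u(x_2)\|^2\le\frac{6a^2X+96B^2}rV_2+\frac{512B^2}b(V_1+W)\le\frac1{48}\big(rV_2+b(V_1+W)\big),
$$

by the choices of $b$ and $r$. Together with (13), this proves (3).

**Initial potential.** Initially $\bar y=y_{y^0}(x^0)$. Since $y_h(x)=0$ at $h=0$, $x=0$, the Lipschitz bounds give

$$
\|\bar y\|\le B\|x^0\|+\|y^0\|,\qquad\|\bar z\|\le X\|x^0\|+B\|\bar y\|.
$$

Inequality (4) and $G\ge0$ imply

$$
-\lambda\langle y^0-\bar y,\bar y\rangle\le\phi(x^0,\bar y)\le\langle\bar z,x^0\rangle.
$$

These estimates control $G=\langle\bar z,x^0\rangle-\phi(x^0,\bar y)$ and $H(x^0)\le\alpha\phi(x^0,\bar y)$. The other parts of $S$ involve only $w=y^0$ and $y^0-\bar y$. Since $\lambda\le(3+B)^2$, the claimed bound follows. ∎

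**Proof of Theorem 2.** Since $q_i\ge\sqrt{Y_i}$, we have $a_i\le3+B_i$. Thus $\rho\le C\Lambda$ and $P_0\le\Lambda^CR^2$, and Theorem 1 gives the accuracy.

Module $i$ is called $O(r_i\log(\Lambda/\epsilon))$ times in expectation. Drop the index. Each call uses $O(1)$ primal gradients, and (2) gives

$$
r\le C(a+B+a\sqrt X)\le C\big(1+B+\sqrt X+B\sqrt{XY}/q\big)\le Cp.
$$

Dual gradients are used only with probability $b/r$. Since $B\sqrt Y/a\le q$, their expected number per $r$ calls is at most

$$
Cb(1+\sqrt Y/a)\le C\big(a+B+\sqrt Y+B\sqrt Y/a\big)\le Cq.
$$

Finally, $(K_i,K_i)$ is a budget for term $i$. ∎

## C Proofs for Section 6

In this appendix $z=(x,y)$. The *solution* of $f$ is the unconstrained saddle point of $\frac12\|x\|^2+f(x,y)-\frac12\|y\|^2$. Each coordinate has a positive real *level*, and $z_{>\pi}$ keeps only the coordinates of level greater than $\pi$.

**Definition 2 (Chain).** A finite-dimensional $f$ is a *$(\sigma_x,\sigma_y)$-chain* if it is a quadratic polynomial near the origin, with Hessian $A$, and the following holds for some $\tau>0$. Whenever $\pi\ge1$ and $\|z_{>\pi}\|_\infty\le\tau$, the vectors $\nabla f(z)$ and $Az_{>\pi}$ agree on all $x$-coordinates above level $\pi+\sigma_x$ and all $y$-coordinates above level $\pi+\sigma_y$.

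Taking $z$ small shows that these rows of $A$ vanish in all columns of level at most $\pi$. Replacing $f$ by $s^2f(\cdot/s)$ rescales the solution and preserves both the constants and the chain property.

### C.1 Chains are hard for randomized algorithms

We reveal a random rotation gradually, in the spirit of [6, 21].

**Lemma 2.** For $i\le n$, let $f_i$ be a $(\sigma_x^i,\sigma_y^i)$-chain with solution $(x_i^*,y_i^*)$, where $\sum_i\|(x_i^*,y_i^*)\|^2\le1$. For every $T$ and $\varsigma>0$ there is a random instance of (1), with the same constants and $R\le1$, for which the following holds. For any algorithm, with probability at least $3/4$, either it makes more than $T$ queries or its output satisfies

$$
\|x-x^\star\|\ge\Big(\sum_i\|(x_i^*)_{>\pi_i}\|^2\Big)^{1/2}-\varsigma,\qquad\pi_i=1+\sigma_x^iN_x^i+\sigma_y^iN_y^i.
$$

Here $N_x^i,N_y^i$ count its queries to the two partial gradients of term $i$.

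*Proof.* For one chain $f$, replace $z$ by a matrix $\mathbf Z$ with $M$ columns, and set

$$
\hat f(\mathbf Z)=f(\mathbf Ze_1)+\tfrac12\sum_{j=2}^M\langle\mathbf Ze_j,A\mathbf Ze_j\rangle.
$$

This function has the same constants. Its solution is that of $f$, placed in the first column, and

$$
\nabla\hat f(\mathbf Z)=A\mathbf Z+\big(\nabla f(\mathbf Ze_1)-A\mathbf Ze_1\big)e_1^\top.\tag{14}
$$

Rotate its entire primal space and its entire dual space by independent Haar orthogonal maps. Do this independently for every $i$, giving the terms disjoint blocks of the primal variable. Start at the origin, and let all feasible sets be balls of radius $2$.

We sample the rotations as the algorithm runs. Each rotation has been revealed on a subspace $\mathcal S$ of the unrotated space. Conditionally, it is uniform among orthogonal maps with that restriction. Thus the component in $\mathcal S^\perp$ of the preimage of a new query has a uniformly random direction. We generate this direction by projecting a fresh standard Gaussian matrix onto $\mathcal S^\perp$. We add the preimage to $\mathcal S$. We then add the requested part of (14) to the corresponding subspace and reveal its image. This preserves conditional uniformity. We treat the output like a query that receives no answer.

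Draw in advance all Gaussian matrices needed for $T$ queries and the output. Let $\mathcal W\subset\mathbb R^M$ be the span of their rows. This is a uniformly random subspace whose dimension is bounded independently of $M$. For any $\tau'>0$ and large enough $M$, we therefore have $\|\mathsf{Proj}_{\mathcal W}e_1\|\le\tau'$ with probability at least $3/4$.

On this event, for small $\tau'$, we claim the following invariant. Every matrix in the revealed subspaces of term $i$ has all its rows in $\mathcal W+\mathbb Re_1$, and its rows above the current level $\pi_i$ lie in $\mathcal W$.

Indeed, the preimage of a query lies in the span of $\mathcal S$ and a Gaussian matrix, so it has this property. Its first-column entries above level $\pi_i$ are then at most $2\tau'$ in absolute value, so Definition 2 applies. By (14), all rows of the answer lie in $\mathcal W+\mathbb Re_1$. Its rows above the updated level are combinations of query rows above the old level, so they lie in $\mathcal W$. This proves the invariant.

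The output likewise has first-column entries at most $2\tau'$ above level $\pi_i$. The number of rows does not depend on $M$, so taking $\tau'$ small finishes the proof. ∎

### C.2 A nonlinear link

**Lemma 3.** There are differentiable functions $\chi$ and $\chi_\tau$ ($\tau>0$) of $z=(x,y)\in\mathbb R^2$ and $z'=(x',y')\in\mathbb R^2$, and universal constants $C,C_1$, with the following properties.

**(a)** The gradients of $\chi$ and $\chi_\tau$ are $C$-Lipschitz, and $\|\nabla\chi_\tau-\nabla\chi\|\le C\tau$. The function $\chi_\tau+C(x-x')^2-C(y-y')^2$ is convex in $(x,x')$ and concave in $(y,y')$.

**(b)** If $\|z'\|<\tau$, then $\nabla_{z'}\chi_\tau=C_1(x',-y')$. If also $\|z\|<\tau$, then $\chi_\tau=\frac{C_1}2(x^2+x'^2-y^2-y'^2)$.

**(c)** If $\min\{x',y'\}>C\|z-z'\|$, then $\chi=xy'-yx'+\psi(z-z')$. Here $\psi$ is positively $2$-homogeneous and has $C$-Lipschitz gradient.

*Proof.* Let $\eta(z)=2(y-x)\|z\|$. Since $xy\le\|z\|^2/2$, we have $\partial_x\eta\le-\|z\|$ and $\partial_y\eta\ge\|z\|$. Thus

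$$
P_1=-\partial_x\eta-y,\qquad P_2=\partial_y\eta-x
$$

are nonnegative. They are positively $1$-homogeneous and smooth away from the origin. Put

$$
\psi=\eta-\tfrac12P_1^2+\tfrac12P_2^2,\qquad\Xi(P,t)=\tfrac12(P-t)_+^2+\tfrac12(-P-t)_+^2.
$$

With $d=(d_x,d_y)=z-z'$, define

$$
\chi=d_xy'-d_yx'+\psi(d)+\Xi(P_1(d),x')-\Xi(P_2(d),y').
$$

Property (c) is immediate.

The function $\Xi$ is convex, has Lipschitz gradient, and satisfies $|\partial_P\Xi|\le2|P|$. Also $\|\nabla P_j\|\le C$ and $\|\nabla^2P_j(d)\|\le C/\|d\|$. Hence $\Xi(P_j(d),t)$ is continuously differentiable, including at $d=0$, and has Lipschitz gradient. Almost everywhere, its Hessian is a bounded positive semidefinite matrix plus a bounded matrix acting only on $d$.

It follows that $\nabla\chi$ is Lipschitz and that $\Xi(P_1(d),x')+Cd_x^2$ is convex in $(d_x,x')$. The other terms of $\chi$ are affine in $(d_x,x')$ or depend on this pair only through $d_x$. Thus $\chi+Cd_x^2$ is convex in $(x,x')$. Likewise, $\chi-Cd_y^2$ is concave in $(y,y')$.

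At $z'=0$ we have $\chi=\eta(d)$. Its derivative in $z'$ with $d$ held fixed is $(-d_y-P_1,\ d_x+P_2)=\nabla\eta(d)$. Therefore its derivative in $z'$ with $z$ held fixed is zero. So $\chi-\eta(z)$ and its gradient vanish at $z'=0$, and they are $O(\|z'\|^2)$ and $O(\|z'\|)$ respectively.

Let $\beta$ be a smooth function equal to $1$ on the unit disc and supported in the disc of radius $2$. Let $\mathrm{hub}$ be the Huber function, equal to $t^2/2$ for $|t|\le2\tau$ and extended affinely. Define

$$
\begin{aligned}
\chi_\tau={}&\chi-\beta(z/\tau)\eta(z)-\beta(z'/\tau)\big(\chi-\eta(z)\big)\\
&+C_1\big(\mathrm{hub}(x)+\mathrm{hub}(x')-\mathrm{hub}(y)-\mathrm{hub}(y')\big).
\end{aligned}
$$

Property (b) follows directly. Both cutoff terms have gradient $O(\tau)$ and Hessian $O(1)$, uniformly in $\tau$.

The first cutoff term depends only on $z$, and it is supported where $\mathrm{hub}(x)$ and $\mathrm{hub}(y)$ are quadratic. The second is supported where $\mathrm{hub}(x')$ and $\mathrm{hub}(y')$ are quadratic. The form $x'^2+(x-x')^2$ is positive definite, as is its analogue in $y$. Taking $C_1$ and then $C$ large therefore dominates the primal and dual Hessian blocks of both cutoff terms. This proves (a). ∎

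### C.3 Hard terms

**Lemma 4.** Fix $(X,Y,B)$ with $B>0$. Let $(\theta_x,\theta_y)$ be one of the following:

1. $(1/(\sqrt X+B),\,0)$, provided $\sqrt X+B\ge\frac12$;
2. $(0,\,1/(\sqrt Y+B))$, provided $\sqrt Y+B\ge\frac12$;
3. $(k_y,k_x)/\sqrt{XY}$, for positive integers satisfying
$$k_x\le c\sqrt X,\qquad k_y\le c\sqrt Y,\qquad k_xk_y\ge\sqrt{XY}/B.$$

Then there are $\sigma_x,\sigma_y$ and a nonzero $z^\circ=(x^\circ,y^\circ)\in\ell_2\times\ell_2$ such that, for all $N_x,N_y\ge0$,

$$
\|x^\circ_{>1+\sigma_xN_x+\sigma_yN_y}\|\ge\frac{cB}{B+\sqrt Y}\,e^{-C(\theta_xN_x+\theta_yN_y)}\|z^\circ\|.\tag{15}
$$

Moreover, there are $(\sigma_x,\sigma_y)$-chains with constants $(X,Y,B)$ whose solutions are arbitrarily close to $z^\circ$.

*Proof.* We construct functions on $\ell_2\times\ell_2$ and restrict them to the coordinates below a large level. The saddle operator $z+(\nabla_xf,-\nabla_yf)$ is $1$-strongly monotone and Lipschitz. Hence the distance from a point to the solution is at most the norm of this operator at that point. In particular, the solutions of the restrictions converge to the full solution.

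*Cases 1 and 2.* These are the standard quadratic chains [17, 22]. Give $x_j$ and $y_j$ level $j$. In Case 1 take

$$
f=\frac X8\sum_{j\ge1}(x_j-x_{j+1})^2+\frac B2\sum_{j\ge1}y_j(x_j-x_{j+1})-x_1.
$$

Its restrictions are $(1,0)$-chains. Eliminating $y$ shows that $x_j^\circ\propto e^{-\delta j}$, where $\sinh(\delta/2)=(X+B^2)^{-1/2}$, and that

$$
y^\circ=\frac B2(1-e^{-\delta})x^\circ=\frac{Be^{-\delta/2}}{\sqrt{X+B^2}}\,x^\circ.
$$

Since $\delta\le2(X+B^2)^{-1/2}\le C$, inequality (15) follows. For Case 2, exchange $(x,X)$ with $(y,Y)$ and negate $f$. Then $x^\circ$ is again geometric, and $\|x^\circ\|\ge cB\|y^\circ\|/\sqrt{Y+B^2}$.

*Case 3: Construction.* Give $x_j$ level $j/k_x$. Identify $x$ isometrically with the step function

$$
x(t)=\sqrt{k_x}\,x_j,\qquad t\in[(j-1)/k_x,\ j/k_x).
$$

Do the same for $y$ using $k_y$. For a small universal constant $c_0$, put

$$
\lambda_x=\frac{c_0X}{k_x^2},\qquad\lambda_y=\frac{c_0Y}{k_y^2},\qquad\zeta(t)=\big(\sqrt{\lambda_x}\,x(t),\sqrt{\lambda_y}\,y(t)\big).
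$$

Define

$$
\begin{aligned}
f_\tau={}&\int_0^\infty\chi_\tau(\zeta(t),\zeta(t+1))\,dt+\frac X{16}\sum_j(x_j-x_{j+1})^2-\frac Y{16}\sum_j(y_j-y_{j+1})^2\\
&+\frac12\sum_j\nu_jx_j^2-\frac12\sum_j\nu_j'y_j^2+\mathcal L(x,y).
\end{aligned}
$$

We choose $\nu_j\in[0,X/4]$, $\nu_j'\in[0,Y/4]$, and a linear function $\mathcal L$ supported on levels at most $1$, in the last part of the proof.

*Constants.* By Cauchy–Schwarz,

$$
\int_0^\infty(x(t)-x(t+1))^2\,dt=\sum_j(x_j-x_{j+k_x})^2\le k_x^2\sum_j(x_j-x_{j+1})^2,
$$

and similarly for $y$. Lemma 3(a) therefore makes $f_\tau$ convex–concave when $c_0$ is small.

The integral has block Lipschitz constants $C\lambda_x$, $C\lambda_y$ and $C\sqrt{\lambda_x\lambda_y}$. For small $c_0$, these are at most $X/4$, $Y/4$ and $B$. The difference terms contribute $X/2$ and $Y/2$. Thus $f_\tau$ has constants $(X,Y,B)$.

*Chain property.* Suppose that all coordinates above level $\pi\ge1$ are sufficiently small. Then $\|\zeta(t)\|<\tau$ for $t\ge\pi$. If $x_j$ has level above $\pi+1/k_x$, its whole step lies to the right of $\pi$.

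By Lemma 3(b), $\partial_{x_j}f_\tau$ is then the same linear function of $x_{j-1},x_j,x_{j+1}$ as it is near the origin. All three coordinates have level above $\pi$. The same argument applies to $y$, so the restrictions are $(1/k_x,1/k_y)$-chains.

*Solution.* Let $f_0$ use $\chi$ in place of $\chi_\tau$. With $c_0$ fixed, a small constant $c$ in Case 3 makes $\lambda_{\min}=\min\{\lambda_x,\lambda_y\}$ exceed any given universal constant. Set

$$
\delta=\frac2{\sqrt{\lambda_x\lambda_y}},\qquad x_j^\circ=\frac{e^{-\delta j/k_x}}{\sqrt{k_x}},\qquad y_j^\circ=\frac{e^{-\delta j/k_y}}{\sqrt{k_y}}.
$$

Then $\delta\le2/\lambda_{\min}$ and $\delta^2(\lambda_x+\lambda_y)\le8/\lambda_{\min}$. At $z^\circ$, both step functions lie between $e^{-\delta(t+1)}$ and $e^{-\delta t}$, and $\zeta(t+1)=e^{-\delta}\zeta(t)$.

Each entry of $\zeta(t+1)$ is at least $\sqrt{\lambda_{\min}}\,e^{-\delta(t+2)}$, whereas

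$$
\|\zeta(t)-\zeta(t+1)\|\le\sqrt{8/\lambda_{\min}}\,e^{-\delta t}.
$$

So Lemma 3(c) applies to every link. For $t\ge1$, the negative derivative of the integral with respect to $x(t)$ is

$$
\sqrt{\lambda_x\lambda_y}\,(e^\delta-e^{-\delta})\,y^\circ(t)+\sqrt{\lambda_x}\,(e^\delta+e^{-\delta}-2)\,\partial_x\psi(\zeta(t))=\big(4+O(1/\lambda_{\min})\big)x^\circ(t).
$$

This lies between $3x^\circ(t)$ and $5x^\circ(t)$. In the same way, the derivative with respect to $y(t)$ lies between $3y^\circ(t)$ and $5y^\circ(t)$.

For $j>k_x$, the difference term contributes

$$
\tfrac X8\big(2\cosh(\delta/k_x)-2\big)x_j^\circ\in\big[0,\ \tfrac14X\delta^2x_j^\circ\big]
$$

to $-\partial_{x_j}f_0$. The equation $x_j^\circ+\partial_{x_j}f_0(z^\circ)=0$ therefore holds for some $\nu_j\in[2,\,4+X\delta^2/4]$. This interval lies in $[0,X/4]$, because $X\ge\lambda_{\min}$ is large and $\delta$ is small.

Choose $\nu_j'$ analogously. At levels at most $1$, set the diagonal coefficients to zero and choose $\mathcal L$ to satisfy the remaining equations. Then $z^\circ$ is a zero of the saddle operator of $f_0$.

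Restrict to a large level and then take $\tau$ small. By Lemma 3(a), the saddle operator of the restricted $f_\tau$ is arbitrarily small at the truncation of $z^\circ$. Its solution is thus arbitrarily close to $z^\circ$.

Finally, $\|x^\circ_{>\pi}\|\ge e^{-\delta\pi}\|x^\circ\|$ and $\|x^\circ\|\ge c\|z^\circ\|$. Since $\delta=2k_xk_y/(c_0\sqrt{XY})\le1$, inequality (15) follows. ∎

### C.4 Proof of Theorem 3

**Part (a).** Set all other terms to zero, so that queries to them can be ignored, and drop the index. Choose a case of Lemma 4, scaled so that $\|z^\circ\|=1/2$. Apply Lemma 2 with $T=4(p+q)\log\frac1\epsilon$, taking the approximation errors in both lemmas sufficiently small.

By Markov's inequality, with probability at least $1/2$ both query counts are at most four times their assumed bounds. This event and that of Lemma 2 hold together with probability at least $1/4$. Since $F(x)-F(x^\star)\ge\frac12\|x-x^\star\|^2$, inequality (15) gives

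$$
\epsilon\ge c\,\omega^2\exp\Big(-C(\theta_xp+\theta_yq)\log\frac1\epsilon\Big).
$$

The assumption on $\epsilon$ now implies

$$
\theta_xp+\theta_yq\ge c_1\tag{16}
$$

for a universal $c_1>0$. Cases 1 and 2 give $p\ge c_1(\sqrt X+B)$ and $q\ge c_1(\sqrt Y+B)$. These are the first two budget inequalities, up to constants.

Suppose that $pq\le\nu^2B\sqrt{XY}$ for a sufficiently small universal $\nu$. Increase $p$ so that equality holds. Then

$$
\frac{c_1}\nu\le\frac p{\nu B}=\frac{\nu\sqrt{XY}}q\le\frac\nu{c_1}\sqrt X,
$$

and the symmetric inequalities hold as well. Hence

$$
k_x=\lceil\nu\sqrt{XY}/q\rceil,\qquad k_y=\lceil\nu\sqrt{XY}/p\rceil
$$

are at most twice their unrounded values. They satisfy the size conditions of Case 3, and their product is at least $\nu^2XY/(pq)=\sqrt{XY}/B$.

For this choice, the left side of (16) is at most $4\nu$, a contradiction. Thus $pq\ge cB\sqrt{XY}$.

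**Part (b).** For each term we choose a case of Lemma 4 with $\theta_x,\theta_y\le C/K$. Put $K'=\sqrt B\,(XY)^{1/4}$, and let $C_2$ be a large universal constant.

If $K'\le C_2(\sqrt X+\sqrt Y+B)$, use Case 1 when $X\ge Y$ and Case 2 otherwise. If not, then

$$
C_2\le\frac{K'}B=\frac{\sqrt{XY}}{K'}\le\frac{\min\{\sqrt X,\sqrt Y\}}{C_2}.
$$

In that case use Case 3 with $k_x=k_y=\lceil K'/B\rceil$, which gives $\theta_x=\theta_y\le2/K'$.

Let $\mathbf K=\sum_iK_i$, and scale term $i$ so that $\|z_i^\circ\|^2=K_i/(4\mathbf K)$. Suppose that the expected total number of queries is at most $N$ on every instance. Apply Lemma 2 with $T=2N$ and sufficiently small approximation errors.

With probability at least $1/4$, the counts $N_i=N_x^i+N_y^i$ sum to at most $2N$, and

$$
\|x-x^\star\|^2\ge c\,\omega^2\sum_i\frac{K_i}{\mathbf K}e^{-CN_i/K_i}\ge c\,\omega^2e^{-2CN/\mathbf K}.
$$

The last step is Jensen's inequality. As in part (a), the accuracy guarantee forces $N\ge c\,\mathbf K\log\frac1\epsilon$. ∎
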